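# Markovian stochastic approximation with rejected updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation process can be kept within an expanding sequence of feasible sets by rejecting every infeasible update. Existing stability theory justifies this when the sets are level sets of a Lyapunov function. We ask when they may be chosen freely. We consider gradient descent on convex functions in dimension $d\ge2$, with geometrically ergodic Markovian noise having a regular stationary density, and with the random step sizes of Andrieu and Vihola [*Bernoulli* **20** (2014) 545–585]. The process converges for all choices of the sets if and only if the noise is isotropic Gaussian. It converges for all convex sets if and only if the noise is spherically symmetric. Otherwise, rejections can send to infinity a process which converges when left alone. With deterministic step sizes, even an isotropic Gaussian stationary law does not prevent divergence.

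*Keywords:* expanding projections; Gaussian characterisation; spherical symmetry; stability; stochastic approximation

## 1. Introduction

Let $\{P_\theta\}_{\theta\in\mathbb R^d}$ be Markov kernels on a space $\mathsf X$ with invariant distributions $\{\pi_\theta\}$. Stochastic approximation searches for a root of the mean field
$$h(\theta):=\int_{\mathsf X}H(\theta,x)\,\pi_\theta(\mathrm dx)$$
by alternating a transition of the chain with a small step in the direction $H$. The kernels may mix poorly for extreme values of $\theta$, so the parameter is usually constrained. One may use a fixed set [8], restart whenever the current set is left [2], or let the feasible set grow with time [1, 13]. Andrieu and Vihola [3] developed the last approach for Markovian noise. They name two common ways of treating an infeasible update: mapping it to the feasible set, and rejecting it. We study the second.

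**Algorithm 1.1.** Let $\mathcal R_0\subset\mathcal R_1\subset\cdots$ be Borel subsets of $\mathbb R^d$ and let $\Gamma_i\ge0$ be step sizes. Start from $(\theta_0,X_0)\in\mathcal R_0\times\mathsf X$ and, for $i\ge1$, set
$$
\begin{aligned}
X_i\mid\mathcal F_{i-1}&\sim P_{\theta_{i-1}}(X_{i-1},\cdot),\\
\theta_i^*&=\theta_{i-1}+\Gamma_iH(\theta_{i-1},X_i),\\
\theta_i&=\theta_i^*\,\mathbb I\{\theta_i^*\in\mathcal R_i\}+\theta_{i-1}\mathbb I\{\theta_i^*\notin\mathcal R_i\},
\end{aligned}
$$
where $\mathcal F_i$ is the history up to time $i$.

This rule needs only a membership test, and it is used in adaptive Markov chain Monte Carlo; see [11] and [9, Remark 15]. The stability theorems for moving sets assume, however, that the correction never increases the Lyapunov function $w$, that is, $w(\theta_i)\le w(\theta_i^*)$; see [3, Condition 2.1(iv)] and [13, Lemma 2.2]. Rejection has this property when the $\mathcal R_i$ are level sets of $w$, and generally not otherwise. The function $w$ is often unknown, so it is natural to ask: *when can the sets be chosen without regard to $w$?*

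One might expect a poor choice to cause only a delay, because every point eventually becomes feasible. But the accepted noise values are a biased sample, and the bias can push the process uphill for ever. Our main result, Theorem 5.1, determines when this happens. Let $d\ge2$, let $h=-\nabla w$ with $w$ ranging over smooth convex functions, and let $\mu$ be the stationary law of the noise $H-h$. Under the conditions stated below:

- the algorithm converges for **all** sequences of sets exhausting $\mathbb R^d$ if and only if $\mu=N(0,\sigma^2I)$;
- it converges for **all convex** such sequences if and only if $\mu$ is spherically symmetric.

In the Gaussian case, stability requires neither convexity of $w$ nor any regularity of the sets.

The closest analyses of rejection concern isotropic Gaussian noise on the diffusion scale and a fixed set. Zhang, Liang and Charikar [14] compare a rejecting Langevin algorithm with a reversible chain, in a set without sharp corners. Fishman et al. [7] obtain reflected Brownian motion as a limit in a smooth domain. We also use approximate reversibility, through a path reversal argument taken from the fluctuation theorems of statistical physics [5, 12]. Our counterexamples use Eaton's characterisation of spherical laws [6], Maxwell's characterisation of the Gaussian law, and the idea of a ratchet [10]. We are not aware of an earlier version of either equivalence above.

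Sections 2 and 3 prove stability and instability under an abstract condition, which says that the noise at the update times is independent apart from rare exceptions. Section 4 verifies this condition for geometrically ergodic kernels, with no continuity in $\theta$. Section 5 combines the results. Section 6 shows divergence with rectangular sets, and shows that the random step sizes cannot be dispensed with.

## 2. General stability results

Write $\bar H(\theta,x):=H(\theta,x)-h(\theta)$ and $\varepsilon_i:=\bar H(\theta_{i-1},X_i)$. The letter $C$ denotes a finite constant which may change at each appearance. The following condition is in force in Sections 2–5. Its step sizes are those of [3, Proposition 5.8].

**Condition 2.1.**

(i) $\Gamma_i=\gamma_iB_i$, where $B_i$ is a Bernoulli$(p_i)$ variable independent of $(\mathcal F_{i-1},X_i)$. Here $\gamma_i=c_\gamma i^{-\eta_\gamma}$ and $p_i=1\wedge c_pi^{-\eta_p}$, with positive constants satisfying
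$$\eta_\gamma+\eta_p<1,\qquad 2\eta_\gamma+\eta_p>1,\qquad \eta_\gamma+2\eta_p>1.$$

(ii) The law $\mu$ of $\bar H(\theta,\cdot)$ under $\pi_\theta$ does not depend on $\theta$. It has a continuous density with $0<\mu(z)\le c_\mu e^{-|z|/c_\mu}$ for some $c_\mu<\infty$.

Define
$$T_i(\theta,z):=\begin{cases}\theta+\gamma_i(h(\theta)+z),&\text{if this point lies in }\mathcal R_i,\\ \theta,&\text{otherwise.}\end{cases}\tag{2.1}$$
Thus $\theta_i=T_i(\theta_{i-1},\varepsilon_i)$ if $B_i=1$, and $\theta_i=\theta_{i-1}$ if $B_i=0$.

**Condition 2.2.** There exist a filtration $(\mathcal G_i)$, random vectors $Z_i\sim\mu$, constants $1\le L_i\uparrow\infty$ with $L_i=i^{o(1)}$, and constants $b_m\to0$ such that the following hold.

(i) The variables $\theta_i$, $B_i$, $Z_i$ and $F_i:=B_i\mathbb I\{\varepsilon_i\ne Z_i\}$ are $\mathcal G_i$-measurable, and $B_i$, $Z_i$, $\mathcal G_{i-1}$ are independent.

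(ii) With $N_i:=\sum_{1\vee(i-L_i)\le l<i}B_l$, the event
$$\Omega_m:=\{|\varepsilon_i|\vee|Z_i|\le L_i\text{ and }F_i\le B_iN_i\text{ for all }i>m\}$$
has probability at least $1-b_m$.

**Remark 2.3.** We call $i$ a *fault* if $F_i=1$. By (ii), faults eventually occur only shortly after another update. Since $\mathbb E[B_iN_i]\le CL_ip_i^2$, Condition 2.1(i) gives
$$\sum_i(\gamma_i^2B_i+\gamma_iF_i)K_i<\infty\quad\text{a.s.}\tag{2.2}$$
for any positive deterministic sequence $K_i=i^{o(1)}$.

### 2.1. Arbitrary sets and Gaussian noise

For an arbitrary set, all the feasible moves from a given point may lead uphill. We therefore estimate whole stretches of the path at once.

**Theorem 2.4.** *Assume Condition 2.2 holds and $\mu=N(0,\sigma^2I)$. Let $h=-\nabla w$, where $w:\mathbb R^d\to[0,\infty)$ is twice continuously differentiable with Hessian bounded in norm by $C_w$. Then, whatever the increasing Borel sets $\mathcal R_i$,*
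$$\sup_iw(\theta_i)<\infty\quad\text{a.s.}$$

*Proof.* Let $q_i(\theta,\cdot)$ be the density of $N(\theta-\gamma_i\nabla w(\theta),\sigma^2\gamma_i^2I)$, and put
$$\ell_i:=\log\frac{q_i(\theta_i,\theta_{i-1})}{q_i(\theta_{i-1},\theta_i)}.$$
With $\Delta=\theta_i-\theta_{i-1}$, $g=\nabla w(\theta_{i-1})$ and $g'=\nabla w(\theta_i)$, expanding the squares gives
$$\tfrac12\sigma^2\gamma_i\ell_i=\tfrac12\langle\Delta,g+g'\rangle+\tfrac14\gamma_i(|g|^2-|g'|^2).$$
Averaging the Taylor expansions at the two end points gives
$$w(\theta_i)-w(\theta_{i-1})\le\tfrac12\langle\Delta,g+g'\rangle+\tfrac12C_w|\Delta|^2.$$
We have $|g'-g|\le C_w|\Delta|$, and $|g|^2\le2C_ww(\theta_{i-1})$ because $w\ge0$. On $\Omega_m$ we also have $|\Delta|\le\gamma_iB_i(|g|+L_i)$ for $i>m$. Using both displays when $F_i=0$, and only the second when $F_i=1$, we obtain
$$w(\theta_i)-w(\theta_{i-1})\le\tfrac12\sigma^2\gamma_i\ell_i(1-F_i)+e_i\,(1+w(\theta_{i-1})),\tag{2.3}$$
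where $e_i:=C(\gamma_i^2B_i+\gamma_iF_i)L_i^2$.

We now argue along a fixed path, on which the constants may depend. By (2.2), we can choose $m\ge1$ such that $\Omega_m$ occurs and $\sum_{i>m}e_i\le1/2$. Put $W_n:=1+\max_{i\le n}w(\theta_i)$. The bound on $|\Delta|$ gives $1+|\theta_k|\le Ck\sqrt{W_n}$ for $1\le k\le n$.

Suppose $m\le j<k\le n$ and $(j,k]$ contains no fault. Lemma 2.5 below yields
$$S_{j,k}:=\sum_{i=j+1}^k\ell_i\le C(1+\log W_n)\log(k+1).$$
Summation by parts, with $\gamma_k=\sum_{i\ge k}(\gamma_i-\gamma_{i+1})$, then gives
$$
\begin{aligned}
\sum_{i=j+1}^k\gamma_i\ell_i&=\gamma_kS_{j,k}+\sum_{i=j+1}^{k-1}(\gamma_i-\gamma_{i+1})S_{j,i}\\
&\le C(1+\log W_n)\sum_{i>j}(\gamma_i-\gamma_{i+1})\log(i+1)\\
&\le C(1+\log W_n)\,\gamma_j\log(j+1).
\end{aligned}
$$
Every maximal fault-free stretch $(j,k]$ of $(m,n]$ has $j=m$ or $F_j=1$, and $\sum_j\gamma_jF_j\log(j+1)<\infty$ by (2.2). Summing (2.3) therefore shows that
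$$w(\theta_n)\le C(1+\log W_n)+\tfrac12W_n\qquad\text{for all }n>m.$$
The right-hand side is non-decreasing in $n$. Hence $W_n\le C(1+\log W_n)$, and $W_n$ is bounded. ∎

**Lemma 2.5.** *In the setting of Theorem 2.4, there is an a.s. finite random variable $C$ such that, for all fault-free intervals $(j,k]$,*
$$\sum_{i=j+1}^k\ell_i\le C\log(k+1)+(d+1)\log(1+|\theta_k|).$$

*Proof.* For a bounded integrable $f\ge0$, define $A_if:=0$ outside $\mathcal R_i$, and for $\theta\in\mathcal R_i$,
$$A_if(\theta):=p_i\int_{\mathcal R_i}q_i(\theta',\theta)f(\theta')\,\mathrm d\theta'+\Big(1-p_i\int_{\mathcal R_i}q_i(\theta,\theta')\,\mathrm d\theta'\Big)f(\theta).$$
When $F_i=0$, the update is the one driven by $(B_i,Z_i)$, and $\ell_i=0$ if no move is made. Since the sets increase, $\theta_{i-1}\in\mathcal R_i$. Hence
$$\mathbb E\big[(1-F_i)e^{\ell_i}f(\theta_i)\mid\mathcal G_{i-1}\big]\le A_if(\theta_{i-1}).$$
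When $A_if$ is integrated over $\mathcal R_i$, the two double integrals cancel. Also $q_i\le C\gamma_i^{-d}\le Ci^d$. Thus
$$\int A_if\le\int f,\qquad \sup A_if\le\sup f+Ci^d\int f.$$
Taking $f(\theta)=(1+|\theta|)^{-d-1}$ and conditioning successively, we get
$$\mathbb E\Big[f(\theta_k)\prod_{i=j+1}^k(1-F_i)e^{\ell_i}\Big]\le\sup A_{j+1}\cdots A_kf\le Ck^{d+1}.$$
The variable in brackets exceeds $k^{d+4}$ with probability at most $Ck^{-3}$. This is summable over the pairs $j<k$, and the Borel–Cantelli lemma gives the claim. ∎

By a linear change of variables, Theorem 2.4 also covers $\mu=N(0,\Sigma)$ with $h=-\Sigma\nabla w$.

### 2.2. Convex sets and spherically symmetric noise

For convex sets a one-step estimate is available, and $h$ need not be a gradient.

**Theorem 2.6.** *Assume Condition 2.2 holds, $\mu$ is spherically symmetric and the sets $\mathcal R_i$ are convex. Suppose that, for some $\theta_*$ interior to one of the sets and for all $\theta$,*
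$$\langle\theta-\theta_*,h(\theta)\rangle\le0,\qquad|h(\theta)|\le C(1+|\theta|).$$
*Then $\sup_i|\theta_i|<\infty$ a.s.*

*Proof.* We may take $\theta_*=0$ and consider only large $i$, for which $\mathcal R_i$ contains a fixed ball $\{|\theta|\le\varrho\}$. Put $\bar\theta:=\theta+\gamma_ih(\theta)$, so that $|\bar\theta|^2\le|\theta|^2+\gamma_i^2|h(\theta)|^2$.

Suppose $\langle\bar\theta,z\rangle>0$ and $\gamma_i|z|\le\varrho$, and let $z'$ be the reflection of $z$ in $\bar\theta^\perp$. Then $\bar\theta+\gamma_iz=\lambda\bar\theta+\gamma_iz'$ for some $\lambda>1$. So $\bar\theta+\gamma_iz'$ lies on the segment from $\gamma_iz'\in\mathcal R_i$ to $\bar\theta+\gamma_iz$. By convexity, $z'$ is accepted whenever $z$ is. The reflection preserves $\mu$, and therefore
$$\int\langle\bar\theta,z\rangle\,\mathbb I\{\bar\theta+\gamma_iz\in\mathcal R_i\}\,\mu(\mathrm dz)\le|\bar\theta|\int_{\gamma_i|z|>\varrho}|z|\,\mu(\mathrm dz)\le C\gamma_i|\bar\theta|.\tag{2.4}$$
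Expanding $|\bar\theta+\gamma_iz|^2$, we deduce that
$$\int|T_i(\theta,z)|^2\mu(\mathrm dz)\le|\theta|^2+C\gamma_i^2(1+|\theta|^2).$$

Let $U(\theta):=\log(1+|\theta|^2)$ and $D_i:=B_i[U(T_i(\theta_{i-1},Z_i))-U(\theta_{i-1})]$. Jensen's inequality gives $\mathbb E[D_i\mid\mathcal G_{i-1}]\le C\gamma_i^2p_i$. Since $|\nabla U(\theta)|\le4/(1+|\theta|)$, we also have
$$|U(T_i(\theta,z))-U(\theta)|\le C\gamma_i(1+|z|),$$
so $\mathbb E[D_i^2]\le C\gamma_i^2p_i$. By martingale convergence, the partial sums of the $D_i$ are a.s. bounded above. Finally, $U(\theta_i)-U(\theta_{i-1})\le D_i+C\gamma_iL_iF_i$ for all large $i$, and (2.2) concludes the proof. ∎

## 3. General instability results

In this section $d\ge2$. The kernels, $\bar H$ and $X_0$ are given, and we choose $h$, the sets and $\theta_0$. We assume that Condition 2.2 holds *uniformly*, meaning with the same $(L_i)$ and $(b_m)$ for all these choices.

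Both counterexamples keep the process near a moving front. In the next condition, $\Phi_i$ measures the distance to that front, and $T_i$ is defined by (2.1) with $\mathcal S_i$ in place of $\mathcal R_i$.

**Condition 3.1.** The field $h$ is bounded. There exist increasing closed sets $\mathcal S_i$, measurable functions $\Phi_i:\mathcal S_i\to\mathbb R$, positive constants $c,C_0,\delta,\alpha$, and a positive non-increasing sequence $a_i=O(i^{-\alpha})$ with the following properties. For all large $i$ we have $\inf\Phi_i<\delta$, and every $\theta\in\mathcal S_{i-1}$ with $\Phi_{i-1}(\theta)\le2\delta$ satisfies

(i) $\Phi_i(\theta)-\Phi_{i-1}(\theta)\le ca_ip_i$;

(ii) $|\Delta_i(\theta,z)|\le C_0(1+|z|)$ for all $z$, where $\Delta_i(\theta,z):=a_i^{-1}[\Phi_i(T_i(\theta,z))-\Phi_i(\theta)]$;

(iii) $\int\Delta_i(\theta,z)\,\mu(\mathrm dz)\le-4c$ if, in addition, $\Phi_{i-1}(\theta)>\delta$.

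For large $m$, choose $\theta_0\in\mathcal S_m$ with $\Phi_m(\theta_0)\le\delta$. We start adapting after $m$ iterations, and make the sets compact, by taking
$$\mathcal R_i:=\{\theta_0\}\quad(i\le m),\qquad\mathcal R_i:=\mathcal S_i\cap\{|\theta|\le|\theta_0|+i^2\}\quad(i>m).\tag{3.1}$$

**Theorem 3.2.** *Under Condition 3.1, Algorithm 1.1 with the sets (3.1) satisfies*
$$\lim_{m\to\infty}\mathbb P\big(\Phi_i(\theta_i)\le2\delta\text{ for all }i\ge m\big)=1.$$

*Proof.* Take $m$ large. On $\Omega_m$ we have $|\theta_i^*-\theta_0|\le Ci$ for $i>m$, so the ball in (3.1) causes no rejection. For $i>m$, put $I_i:=\mathbb I\{\delta<\Phi_{i-1}(\theta_{i-1})\le2\delta\}$ and
$$Y_i:=B_i\big[I_i\Delta_i(\theta_{i-1},Z_i)\mathbb I\{|Z_i|\le L_i\}+4C_0L_iN_i+c\big],\qquad M_i:=Y_i-\mathbb E[Y_i\mid\mathcal G_{i-1}].$$
When $I_i=1$, (ii) and (iii) give $\mathbb E[Y_i\mid\mathcal G_{i-1}]\le p_i(-2c+4C_0L_iN_i)$. On $\Omega_m$, a fault implies $N_i\ge1$ and changes $\Delta_i$ by at most $4C_0L_i$. Hence, on $\Omega_m\cap\{I_i=1\}$, (i) yields
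$$\frac{\Phi_i(\theta_i)-\Phi_{i-1}(\theta_{i-1})}{a_i}\le cp_i+Y_i-cB_i\le(M_i-cp_i)+(4C_0L_ip_iN_i-cB_i).\tag{3.2}$$

Consider the last bracket. If $B_l$ appears in $N_i$, then $i\le2l$, and so $l<i\le l+L_{2l}$. In the sum $\sum_{i=j+1}^k4C_0a_iL_ip_iN_i$, the coefficient of $B_l$ with $l>j$ is thus at most $4C_0a_lp_lL_{2l}^2\le ca_l$. At most $L_{2j}$ indices $l\le j$ appear, each with coefficient at most $4C_0a_jL_{2j}^2$. Therefore, for $m<j<k$,
$$\sum_{i=j+1}^ka_i(4C_0L_ip_iN_i-cB_i)\le4C_0a_jL_{2j}^3\le\delta/4.\tag{3.3}$$

Next, $|M_i|\le CL_i^2$ and $\mathbb E[M_i^2\mid\mathcal G_{i-1}]\le CL_i^4p_i$. Moreover, $\sup_{i>j}j^{\alpha/2}a_iL_i^4\to0$ as $j\to\infty$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ shows that, for $j>m$,
$$\exp\Big(j^{\alpha/2}\sum_{i=j+1}^ka_i(M_i-cp_i)\Big),\qquad k\ge j,$$
is a supermartingale. By the maximal inequality,
$$\mathbb P\Big(\sup_k\sum_{i=j+1}^ka_i(M_i-cp_i)\ge\delta/2\Big)\le e^{-\delta j^{\alpha/2}/2}.\tag{3.4}$$

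Suppose $\Omega_m$ occurs and $\Phi_i(\theta_i)$ first exceeds $2\delta$ at time $k$. Let $j-1\ge m$ be the last earlier time at which it is at most $\delta$. By (i) and (ii), $\Phi_j(\theta_j)\le5\delta/4$. Also $I_i=1$ for $j<i\le k$. So (3.2) and (3.3) force the event in (3.4). The probability of ever exceeding $2\delta$ is therefore at most $b_m+\sum_{j>m}e^{-\delta j^{\alpha/2}/2}$, which tends to zero. ∎

All our counterexamples use the same kind of objective. Let $\varphi(t)=(3+6t^2-t^4)/8$ for $|t|\le1$ and $\varphi(t)=|t|$ otherwise. In orthonormal coordinates $\theta=(s,y,\theta^{(3)},\dots,\theta^{(d)})$, and for $\kappa>0$ and $\zeta\in\mathbb R$, define
$$w(\theta):=\tfrac12\varphi(\kappa s+(\zeta+1)y)+\tfrac12\varphi(\kappa s+(\zeta-1)y)+\sum_{k\ge3}\varphi(\theta^{(k)}).\tag{3.5}$$
This function is convex and twice continuously differentiable, with bounded gradient and Hessian. Its only minimiser is the origin. On the cone
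$$\mathcal K:=\{\kappa s\ge1+(|\zeta|+1)|y|\},$$
the first two components of $h=-\nabla w$ equal $(-\kappa,-\zeta)$.

We write $\nu$ for the marginal density of the first two coordinates under $\mu$. It is continuous, positive and exponentially decaying. We also put $t_i:=\sum_{l\le i}\gamma_lp_l$, which is asymptotic to a multiple of $i^{1-\eta_\gamma-\eta_p}$.

### 3.1. Convex sets

Near a sharp vertex, acceptance essentially prescribes the noise across the vertex. Without spherical symmetry, this biases the noise along it.

**Proposition 3.3.** *Suppose $\mu$ is not spherically symmetric. Then Condition 3.1 holds for a function (3.5) and convex sets $\mathcal S_i$ which eventually contain any bounded set. Moreover, $\inf\{|\theta|:\Phi_i(\theta)\le2\delta\}\to\infty$.*

*Proof.* We first recall the argument behind [6]. Suppose that $\mathbb E[\langle e,Z\rangle\mid\langle n,Z\rangle]=0$ for all orthonormal pairs $e,n$, where $Z\sim\mu$. Then all tangential derivatives of the characteristic function of $\mu$ vanish. It is therefore constant on spheres, contrary to the assumption.

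We can thus choose the coordinates, a number $\zeta$, and then small $\kappa,\delta,g_0>0$, so that
$$g(z_2):=\int(z_1-\kappa)\,\nu(z_1,z_2)\,\mathrm dz_1\ge g_0\qquad\text{for }|z_2-\zeta|\le6\delta.$$
Set $v:=g_0\delta/10$, $c:=2v$, $r_i:=vt_i$, $a_i:=r_i^{-1/2}$ and
$$\mathcal S_i:=\Big\{\frac{|s|}{r_i}+\frac{|y|}{\sqrt{r_i}}\le1\Big\},\qquad\Phi_i(\theta):=\frac{a_i(r_i-s)}{\gamma_i}.$$
Then $\inf\Phi_i=0$. Let $\theta\in\mathcal S_{i-1}$ with $\Phi_{i-1}(\theta)\le2\delta$. All estimates below are uniform over such $\theta$. We have $s/r_i\to1$ and $y\to0$, which gives the last claim and shows that $\theta\in\mathcal K$ for large $i$.

We compute
$$\Phi_i(\theta)=\frac{a_i\gamma_{i-1}}{a_{i-1}\gamma_i}\Phi_{i-1}(\theta)+va_ip_i=\Phi_{i-1}(\theta)+va_ip_i+O(1/i).$$
Since $ia_ip_i$ is of order $i^{(1+\eta_\gamma-\eta_p)/2}\to\infty$, Condition 3.1(i) holds. Part (ii) holds because $\Delta_i(\theta,z)$ equals $-(z_1-\kappa)$ for an accepted update and zero otherwise.

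If $|z_1-\kappa|\le s/\gamma_i$, the update is accepted exactly when
$$|y/\gamma_i+z_2-\zeta|\le\Phi_i(\theta)-a_i(z_1-\kappa).$$
Omitting the last term changes the set of accepted $z_2$ by Lebesgue measure at most $2a_i|z_1-\kappa|$. The exponential decay of $\nu$ now gives
$$\int\Delta_i(\theta,z)\,\mu(\mathrm dz)=-\int_Jg(z_2)\,\mathrm dz_2+o(1),$$
where $J$ is the closed interval with centre $\zeta-y/\gamma_i$ and length $2\Phi_i(\theta)$. It contains $\zeta$, because $\theta\in\mathcal S_i$. If $\Phi_{i-1}(\theta)>\delta$, its length lies between $\delta$ and $6\delta$ for large $i$. The right-hand side is then at most $-g_0\delta+o(1)=-5c+o(1)$, which proves (iii). ∎

### 3.2. Arbitrary sets

For spherically symmetric noise, Theorem 2.6 forces us to use non-convex sets. We arrange small discs in two staggered rows. For a non-Gaussian law, jumps up and jumps down have different horizontal distributions, and the stagger turns this difference into motion along the rows.

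**Proposition 3.4.** *Suppose $\mu$ is spherically symmetric but not Gaussian. Then the conclusions of Proposition 3.3 hold, apart from the convexity of $\mathcal S_i$.*

*Proof.* Take $\Lambda$, $\chi$ and $\zeta$ from Lemma 3.5 below. By periodicity, and by the continuity and decay of $\nu$, there are $\kappa,g_0>0$ such that distinct points of $\Lambda$ are more than $3\kappa$ apart and
$$\sum_{u'\in\Lambda}(\chi(u')-\chi(u))\,\nu\big(u'-u+(0,\zeta)+e\big)\ge g_0\qquad(u\in\Lambda,\ |e|\le3\kappa).\tag{3.6}$$
Let $Q\subset\mathbb R^2$ be the closed centred disc of radius $\kappa$, with area $|Q|$. Set $c:=g_0|Q|/5$, $r_i:=ct_i$, $a_i:=\gamma_i$ and $\delta:=1$.

We must match the scale of the discs to the step size. There are $c_1,\beta>0$ with $\gamma_i\sim c_1r_i^{-\beta}$. Let $\psi(t):=(c_1(1+\beta)t)^{1/(1+\beta)}$, so that $\psi'=c_1\psi^{-\beta}$. For $u=(u_1,u_2)\in\Lambda$ with $u_1$ above a large fixed threshold, define
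$$D_u:=\big(\psi(u_1),\psi'(u_1)u_2\big)+\psi'(u_1)Q.$$
The function $\psi'$ decreases, and $\psi'(t+a)/\psi'(t)\to1$ locally uniformly in $a$ as $t\to\infty$. So the discs are disjoint if the threshold is large enough. Put
$$\mathcal S_i:=\Big\{\theta:|(s,y)|\le r_i/2\ \text{ or }\ (s,y)\in\bigcup_{\psi(u_1)\le r_i}D_u\Big\}.$$
Let $\Phi_i:=r_i-\phi$, where $\phi(\theta):=\psi(\chi(u))$ if $(s,y)\in D_u$, and $\phi(\theta):=s$ off the discs.

Then $\inf\Phi_i\le o(1)$, and Condition 3.1(i) holds with equality. The difference $\phi(\theta)-s$ is bounded, and it is $O(\gamma_i)$ on $\{s\ge r_i/2\}$. If $\theta\in\mathcal S_{i-1}$ and $\Phi_{i-1}(\theta)\le2$, then $s=r_i+O(1)$. Consequently, for large $i$, we have $\theta\in\mathcal K$ and $(s,y)$ lies in some $D_u$, with $\psi'(u_1)/\gamma_i\to1$ uniformly. Part (ii) follows from the bounds on $\phi(\theta)-s$, since a jump out of $\{s\ge r_i/2\}$ requires $\gamma_i|z|\ge1$.

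Suppose also that $\Phi_{i-1}(\theta)>1$. Write $(s,y)$ as the centre of $D_u$ plus $\psi'(u_1)e_0$, with $e_0\in Q$. For $u'-u$ in any fixed bounded set, $\psi(u_1')\le r_i$ when $i$ is large. The proposal falls in $D_{u'}$ precisely when $(z_1,z_2)$ lies in a disc whose centre and radius differ by $o(1)$ from those of
$$u'-u+(\kappa,\zeta)-e_0+Q.$$
In that case $\Delta_i(\theta,z)=-(\chi(u')-\chi(u))+o(1)$. By (ii), large values of $|z|$ make a uniformly small contribution to the integral of $\Delta_i$. Hence, uniformly in $\theta$,
$$\int\Delta_i(\theta,z)\,\mu(\mathrm dz)=-\int_Q\sum_{u'\in\Lambda}(\chi(u')-\chi(u))\,\nu\big(u'-u+(\kappa,\zeta)-e_0+e\big)\,\mathrm de+o(1).$$
By (3.6), this is at most $-5c+o(1)$, which proves (iii). ∎

**Lemma 3.5.** *Suppose $\mu$ is spherically symmetric but not Gaussian. There exist $\omega>0$, $\lambda\in(0,1)$, $\bar y\ne0$ and $\zeta,\chi_0\in\mathbb R$ such that*
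$$\Lambda:=\{(k\omega,0):k\in\mathbb Z\}\cup\{((k+\lambda)\omega,\bar y):k\in\mathbb Z\},\qquad\chi(u):=u_1+\chi_0\mathbb I\{u_2\ne0\}$$
*satisfy*
$$\sum_{u'\in\Lambda}(\chi(u')-\chi(u))\,\nu\big(u'-u+(0,\zeta)\big)>0\qquad\text{for all }u\in\Lambda.$$

*Proof.* The characteristic function of $\mu$ has the form $\hat\mu(t)=F(|t|^2)$. If the first two coordinates were independent, we would have $F(a+b)=F(a)F(b)$, and $\mu$ would be Gaussian. This is Maxwell's argument. So there are $\zeta_1\ne\zeta_2$ for which the probability densities $f_j\propto\nu(\cdot,\zeta_j)$ differ. Both are even, positive, continuous and exponentially decaying.

For $\lambda\in[0,1]$ and $\omega>0$, define
$$G_j(\lambda,\omega):=\sum_{k\in\mathbb Z}\int_{k\omega}^{(k+\lambda)\omega}f_j,\qquad\bar s_j(\lambda,\omega):=\frac{\sum_k(k+\lambda)\omega\,f_j((k+\lambda)\omega)}{\sum_kf_j((k+\lambda)\omega)}.$$
The function $G_j$ is continuously differentiable and increases from 0 to 1 in $\lambda$. Evenness gives $\sum_kkf_j(k\omega)=0$, and so
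$$\partial_\lambda G_j=\omega\sum_kf_j((k+\lambda)\omega)>0,\qquad\partial_\omega G_j=\omega^{-2}\,\bar s_j\,\partial_\lambda G_j.$$

Suppose $\bar s_1\equiv\bar s_2$. For each $a\in(0,1)$, the equation $G_2=a$ defines a differentiable curve $\lambda(\omega)$, $\omega>0$. The gradients of $G_1$ and $G_2$ are parallel, so $G_1$ is constant on this curve. As $\omega\to0$, the Riemann sums $\partial_\lambda G_j$ tend to 1 uniformly in $\lambda$, whence $G_1-G_2\to0$ uniformly. The constant is therefore $a$, and $G_1\equiv G_2$. Differentiating in $\lambda$ gives $\sum_kf_1(s+k\omega)=\sum_kf_2(s+k\omega)$ for all $s$ and $\omega$. Letting $\omega\to\infty$ yields $f_1=f_2$, a contradiction.

After relabelling if necessary, we thus have $\bar s_1>\bar s_2$ at some $(\lambda,\omega)$ with $0<\lambda<1$. Take
$$\zeta:=\frac{\zeta_1+\zeta_2}2,\qquad\bar y:=\frac{\zeta_1-\zeta_2}2,\qquad\chi_0:=-\frac{\bar s_1+\bar s_2}2.$$
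In the required sum, the terms from the row containing $u$ cancel by evenness. The remaining terms give a positive multiple of $\bar s_1+\chi_0$ if $u_2=0$, and of $-\bar s_2-\chi_0$ if $u_2=\bar y$. Both numbers equal $(\bar s_1-\bar s_2)/2>0$. ∎

## 4. Verifying the noise condition

Random step sizes were used in [3, Section 3.3] to deal with non-smooth kernels; see [4] for the related method of increasingly rare adaptation. Here they allow the chain to forget its state between most pairs of successive updates. As in [3], the ergodicity constants may deteriorate as the sets grow.

**Condition 4.1.** There exist a measurable $V:\mathsf X\to[1,\infty)$ and non-decreasing constants $1\le\xi_i=i^{o(1)}$ such that, for all $i$, $\theta\in\mathcal R_i$, $x\in\mathsf X$ and $k\ge1$,

(i) $P_\theta V(x)\le V(x)+\xi_i$;

(ii) $\|P_\theta^k(x,\cdot)-\pi_\theta\|_{\mathrm{TV}}\le\xi_iV(x)e^{-k/\xi_i}$;

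(iii) $|\bar H(\theta,x)|\le\xi_i(1+\log V(x))$.

**Proposition 4.2.** *Condition 4.1 implies Condition 2.2 on an enlarged probability space. If Condition 4.1 holds for all $\theta\in\mathbb R^d$ with a constant sequence $\xi_i$, then Condition 2.2 holds uniformly.*

*Proof.* We construct the $Z_i$ recursively. Let $\mathcal G_i$ be generated by $(B_l,Z_l)_{l\le i}$ and by those $X_l$, $l\le i$, for which $B_l=1$. Then $\theta_i$ and $F_i$ are $\mathcal G_i$-measurable.

Let $\tau_i$ be the last $l<i$ with $B_l=1$, or zero if there is none. The parameter is constant on $[\tau_i,i)$. So, given $\mathcal G_{i-1}$ and $B_i$, the law of $X_i$ is $P_{\theta_{i-1}}^{i-\tau_i}(X_{\tau_i},\cdot)$. If $B_i=0$, draw $Z_i\sim\mu$ independently. If $B_i=1$, use fresh randomness to couple $\varepsilon_i$ maximally with $Z_i\sim\mu$, conditionally on $\mathcal G_{i-1}$. This gives Condition 2.2(i), and
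$$\mathbb P(F_i=1\mid\mathcal G_{i-1})\le\xi_iV(X_{\tau_i})e^{-(i-\tau_i)/\xi_i}.$$

Put $L_i:=(\xi_i\vee c_\mu)(1+5\log i)$ and $v_i:=V(X_0)+i\xi_i$. By Condition 4.1(i), $\mathbb E[V(X_i)]\le v_i$, and hence $\mathbb E[V(X_{\tau_i})]\le iv_i$. If $i>L_i$ and $N_i=0$, then $i-\tau_i>L_i$. For $i>L_i$ we therefore obtain
$$\mathbb P(F_i>B_iN_i)\le\xi_iv_ii^{-4},\qquad\mathbb P(|\varepsilon_i|>L_i)\le v_ii^{-5},\qquad\mathbb P(|Z_i|>L_i)\le Ci^{-2}.$$
These bounds are summable. They depend only on $(\xi_i)$, $V(X_0)$ and $\mu$, which proves both claims. ∎

## 5. Convergence

Let $\mathcal W$ be the class of convex, twice continuously differentiable functions $w:\mathbb R^d\to[0,\infty)$ with a bounded Hessian and a unique minimiser. Such functions have compact level sets. By an *exhaustion* we mean an increasing sequence of non-empty compact sets which eventually contain any bounded set.

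**Theorem 5.1.** *Let $d\ge2$. Fix kernels, a noise function $\bar H$ and step sizes satisfying Condition 2.1, and suppose Condition 4.1 holds on all of $\mathbb R^d$ with constant $\xi_i$. Consider Algorithm 1.1 with $H=-\nabla w+\bar H$.*

*(i) We have $\theta_i\to\arg\min w$ a.s. for every $w\in\mathcal W$, every exhaustion and every starting point if and only if $\mu=N(0,\sigma^2I)$ for some $\sigma>0$.*

*(ii) The same holds for every exhaustion by convex sets if and only if $\mu$ is spherically symmetric.*

*If the condition in (i) or (ii) fails, then for any $\epsilon>0$ and any $X_0$ there are $w\in\mathcal W$, an exhaustion of the corresponding type and $\theta_0\in\mathcal R_0$ such that $\mathbb P(|\theta_i|\to\infty)\ge1-\epsilon$.*

*Proof.* Condition 2.2 holds uniformly by Proposition 4.2. If $\mu$ is not spherically symmetric, Theorem 3.2 and Proposition 3.3 give divergence with a convex exhaustion. If $\mu$ is spherically symmetric but not Gaussian, Theorem 3.2 and Proposition 3.4 give divergence with a general exhaustion.

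Conversely, $(\theta_i)$ is a.s. bounded, by Theorem 2.4 in case (i), and by Theorem 2.6 with $\theta_*=\arg\min w$ in case (ii). The series $\sum_i\Gamma_iZ_i$ is an $L^2$-bounded martingale, so (2.2) shows that $\sum_i\Gamma_i\varepsilon_i$ converges a.s. In particular, $(\theta_i^*)$ is bounded and only finitely many updates are rejected. Also $\Gamma_i\to0$ and $\sum_i\Gamma_i=\infty$ a.s.

We conclude with the following special case of [3, Theorem 4.2]. If $w\in\mathcal W$, and a bounded sequence eventually satisfies $\theta_i=\theta_{i-1}-\Gamma_i\nabla w(\theta_{i-1})+\Gamma_i\varepsilon_i$, where $0\le\Gamma_i\to0$, $\sum_i\Gamma_i=\infty$ and $\sum_i\Gamma_i\varepsilon_i$ converges, then it tends to $\arg\min w$. ∎

**Remark 5.2.** The divergence is caused by the rejections. In Theorem 2.6, symmetry is used only to bound the left-hand side of (2.4), which vanishes when every update is accepted. So the unconstrained algorithm converges for every $\mu$ allowed by Condition 2.1. The same is true of Euclidean projection onto a convex exhaustion, since this projection eventually cannot increase the distance to the minimiser.

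**Remark 5.3.** For independent sampling, $P_\theta(x,\cdot)=\pi_\theta$, we may take $Z_i=\varepsilon_i$, and there are no faults. Setting $p_i=1$ and deleting the terms containing $F_i$ or $N_i$, the same proofs give Theorem 5.1 for the deterministic step sizes $\Gamma_i=c_\gamma i^{-\eta}$ with $\eta\in(1/2,1)$.

## 6. Example: rectangles and deterministic step sizes

The sets in Section 3 were designed to work for any noise law. For particular laws, a slowly relaxed bound on one coordinate is enough.

Let $d=2$, $\bar H(\theta,x)=x$ and $\Gamma_i=\gamma_i=c_\gamma i^{-\eta}$ with $\eta\in(1/2,1]$. In this section $t_n:=\sum_{i\le n}\gamma_i$, and $Z_i,Z_i'$ denote independent scalar standard Gaussian variables. We consider two samplers:

(a) $X_i=\big(-\varrho Z_i+\sqrt{1-\varrho^2}\,Z_i',\ Z_i\big)$, with $\varrho\in(0,1)$;

(b) $X_i=(-Z_{i-1},Z_i)$.

The first produces independent Gaussian vectors whose coordinates may be arbitrarily weakly correlated. The second is a Markov chain with $P^2(x,\cdot)=N(0,I)$ for all $x$. It satisfies Condition 4.1 with $V(x)=e^{|x_1|}+e^{|x_2|}$, so with random step sizes it would converge for every exhaustion.

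Let $0<\rho_i\uparrow\infty$ satisfy $\rho_i-\rho_{i-1}=o(\gamma_i)$. For example, $\rho_i=\log(i+2)$ will do if $\eta<1$. Take
$$\theta_0=(s_0,0),\qquad\mathcal R_i=[-2s_0-i,\ 2s_0+i]\times[-2s_0-i,\ \rho_i].$$

**Proposition 6.1.** *For each of the samplers (a) and (b), there is a function (3.5) such that $\mathbb P(|\theta_i|\to\infty)\to1$ as $s_0\to\infty$.*

*Proof.* Take $\zeta=-\beta$ with $\beta\in(0,1)$. We first study the process $(s_i,y_i)$ with the constant field $(-\kappa,\beta)$ and the single constraint $y\le\rho_i$. Let $J_i$ indicate a rejection at time $i$. Since $\sum_i\gamma_i^2<\infty$, all $\gamma_i$-weighted series of martingale differences with bounded variances converge a.s.

At a rejection, $y_i>\rho_i-\gamma_i(\beta+Z_i)$. At other times, $y_i-y_{i-1}\ge\gamma_iZ_i$. Hence $(y_n)$ is a.s. bounded below. As $y_n\le\rho_n=o(t_n)$, we get
$$y_n=\sum_{i\le n}\gamma_i(\beta+Z_i)(1-J_i)=o(t_n).\tag{6.1}$$

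In case (a), this gives
$$s_n=(\varrho\beta-\kappa)\sum_{i\le n}\gamma_i(1-J_i)+o(t_n).$$
Since $1-J_i\ge\mathbb I\{Z_i\le-\beta\}$, we have $\liminf s_n/t_n>0$ whenever $\kappa<\varrho\beta$.

In case (b), rewrite (6.1) as $\sum_{i\le n}\gamma_i(\beta+Z_i)J_i=\beta t_n+o(t_n)$. The Cauchy–Schwarz inequality gives, for all large $n$,
$$\sum_{i\le n}\gamma_iJ_i\ge\beta^2t_n/2.\tag{6.2}$$
Let $\Psi$ be the standard Gaussian tail function and let $Y:=(\rho_i-y_{i-1})/\gamma_i\ge0$. Then $\mathbb E[J_i\mid\mathcal F_{i-1}]=\Psi(Y-\beta)$. Using $\gamma_{i+1}/\gamma_i\to1$, the assumption on $\rho_i$ and $\mathbb E[Z_i]=0$, we find, uniformly in $Y$,
$$\mathbb E[Z_iJ_{i+1}\mid\mathcal F_{i-1}]=\int_{\beta+z\le Y}z\,\big[\Psi(Y-2\beta-z)-\Psi(Y-\beta)\big]\,N(0,1)(\mathrm dz)+o(1).$$
The bracket has the sign of $\beta+z$. So the integrand is negative only for $z\in(-\beta,0)$, and this interval contributes at least $-\beta^3$. Also $\sup_{a\ge-1}\Psi(a+1)/\Psi(a)<1$, so the range $z\le-2$ contributes at least $c_2\Psi(Y-\beta)$, for an absolute constant $c_2>0$.

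The variable $Z_iJ_{i+1}$ differs from its conditional expectation given $\mathcal F_{i-1}$ by a sum of two martingale differences. Combining these facts with (6.2), we obtain
$$s_n\ge\sum_{i\le n}\gamma_iZ_{i-1}J_i-\kappa t_n-O(1)\ge\big(\tfrac12c_2\beta^2-\beta^3-\kappa-o(1)\big)t_n.$$
Choosing first $\beta$ and then $\kappa$ small, we again have $\liminf s_n/t_n>0$.

In both cases the process $(s_n-s_0,y_n)$ does not depend on $s_0$. It satisfies $\inf_n[\kappa(s_n-s_0)-2|y_n|]>-\infty$ a.s., and its proposals satisfy $|\theta_n^*-\theta_0|=O(t_n)=o(n)$. With probability tending to one as $s_0\to\infty$, the path therefore stays in $\mathcal K$ and no proposal crosses the other three sides of $\mathcal R_n$. On this event it coincides with Algorithm 1.1, and it diverges. ∎

Case (b) shows that, with deterministic step sizes and Markovian noise, the stationary law alone does not determine whether rejection is safe. We do not have a characterisation of the safe kernels in that setting.
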